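# Parallel (4−ε)/d-Approximation for Weighted Matching in Hypergraphs of Large Rank d

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinstädtler, Schulz, Sitchinava and Walliser compute a $1/d$-approximate cardinality matching on the Sum-CRCW PRAM in $O(\log\log\Delta\log m)$ time with $O(\kappa\log m)$ work. Here $d$ is the rank, $m$ the number of edges, $\Delta$ the maximum degree and $\kappa$ the total edge size. We raise the guarantee to $(4-\varepsilon)/d$ for arbitrary positive weights, every fixed $\varepsilon>0$ and all $d\ge d_0(\varepsilon)$. If $d$ is part of the input, our algorithm is deterministic and takes $O(\log d\log^2m)$ time with polynomial work. If $d$ is fixed, the guarantee is reached in expectation in $O(\log m/\log\log m)$ time with $O(\kappa)$ expected work. Fixed ranks below $d_0$ get $(2-\varepsilon)/(d+1)$ within the latter bounds. By recent hardness results, the constant 4 cannot be increased in polynomial time unless NP ⊆ BPP.

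## 1 Introduction

We give parallel algorithms for weighted hypergraph matching whose guarantee, for large rank, asymptotically equals the best one possible in sequential polynomial time. The task is to select pairwise disjoint edges of maximum total weight.

Reinstädtler et al. [1] repeatedly select locally maximal edges. They prove that this rule has guarantee $1/d$ and no better. For cardinality matching, their main theorem bounds its cost on the Sum-CRCW PRAM by $O(\log\log\Delta\log m)$ time and $O(\kappa\log m)$ work w.h.p. The sequential threshold was recently shown to be $(4+o(1))/d$ [2,3]. We know of no published algorithm that reaches it in polylogarithmic parallel time or with linear work.

**Our Contribution.** Fix $\varepsilon>0$. Both results allow arbitrary positive weights and use the machine model of [1].

- *Unbounded rank (Theorem 1).* For all $d\ge d_0(\varepsilon)$, we deterministically obtain $(4-\varepsilon)/d$ in $O(\log d\log^2m)$ time with polynomial work. The constants and the exponent of the work do not depend on $d$.
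- *Fixed rank (Theorem 2).* For fixed $d\ge d_0(\varepsilon)$, we obtain $(4-\varepsilon)/d$ in expectation, in $O(\log m/\log\log m)$ time with $O(\kappa)$ expected work. For fixed $2\le d<d_0$, the guarantee is $(2-\varepsilon)/(d+1)$. Making the matching maximal takes $O(\log m)$ time w.h.p.

For every fixed rank, this improves the time, the work and the guarantee of the Sum-CRCW algorithm of [1] together. For unbounded rank, the better guarantee costs more time and work. The threshold $d_0$ and the hidden constants are very large, so the results are theoretical.

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 presents and analyzes the algorithms. Section 5 supplies their subroutines and Section 6 concludes.

## 2 Preliminaries

### 2.1 Basic Concepts

**Hypergraphs.** Let $H=(V,E,\omega)$ have $m$ nonempty edges of size at most $d$, where $d\ge2$, and weights $\omega_e>0$. Put $\kappa=\sum_e|e|$ and let $\Delta$ be the maximum degree. Inside logarithms, $m$ and $\Delta$ are taken to be at least 16. For a vector $z$ and a set $X$, write $z(X)=\sum_{e\in X}z_e$.

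**Matching.** For $F\subseteq E$, let $\nu(F)$ be the largest size of a matching in $F$. We fix a maximum weight matching $M^*$, of weight OPT. An algorithm has *guarantee* $c$ if its output has weight at least $c\cdot\mathrm{OPT}$.

**Line Graph.** Let $N(e)$ be the set of edges meeting $e$, including $e$ itself, and let $N(C)=\bigcup_{e\in C}N(e)$. Note that $\nu(N(e))\le d$. Distances between edges are measured in the line graph.

### 2.2 Computational Model

In the Sum-CRCW PRAM, values written simultaneously to one cell are added. Words have $O(\log\kappa)$ bits. Arithmetic on words and weights, taking $\lfloor\log_2\cdot\rfloor$, and drawing a random number take unit time. Work is the total number of operations. "W.h.p." means with probability at least $1-m^{-c}$ for any chosen constant $c$.

## 3 Related Work

**Matching in Graphs.** For $d=2$, Hougardy and Vinkemeier [4] obtain $1-\varepsilon$ in NC. Our treatment of weights extends the shifted weight classes of Gupta and Peng [5].

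**Matching in Hypergraphs.** Blelloch and Brady [6] find a maximal matching with $O(\kappa)$ expected work and $O(\log^2m)$ depth. Koufogiannakis and Young [7] obtain $1/d$ for weighted instances in $O(\log^2m)$ distributed rounds.

Sequentially, Berman [8] approaches $2/(d+1)$ with weights and Cygan [9] approaches $3/(d+1)$ without. Neuwohner [10] passed the leading constant 2 with weights. The preprints [2,3] establish the leading constant 4, and [2] shows it to be optimal unless NP ⊆ BPP. Thus the ratio itself is not new, and our contribution is its parallel and linear-work computation. Our proofs do not rely on [2,3].

Chan and Lau [11] strengthen the matching LP by using small kernels of intersecting families. Section 4.3 builds on that idea, and Lemma 10 adapts Berman's analysis.

**Related Problems.** Our potential is a weighted Motzkin–Straus form [12]. Charging selected vertices against a potential follows Shearer [13], and selecting in small random batches follows Rödl [14]. We also use multiplicative weights [15], the bid-raising method of Ben-Basat et al. [16], and Luby's marking and derandomization techniques [17].

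## 4 Algorithms for Hypergraph Matching

Both algorithms compute a fractional solution, called a seed, of value about $\mathrm{OPT}/d$. They then round it to a matching of almost four times that value. We describe the rounding first and the two seed constructions afterwards.

Assume that $\varepsilon\le1/8$ is a power of two. Factors $1-O(\varepsilon)$ hide only absolute constants, so rescaling $\varepsilon$ gives the theorems. Other constants may depend on $\varepsilon$. The following three subroutines are proved in Section 5.

**Lemma 1 (Weights).** *There is a power of two $S=S(\varepsilon)$ with the following property. Call an instance normalized if $\omega_e=s_e^2$ with $s_e\in\{1,\dots,S\}$ for all $e$. An algorithm with (expected) guarantee $c/d$ on normalized instances, where $c\le4$, gives (expected) guarantee $(1-O(\varepsilon))c/d$ on all instances. The reduction is deterministic. It has $O(\log d)$ stages, each running the algorithm simultaneously on edge-disjoint subhypergraphs. Its overhead is $O(\log\log m+\log d)$ time and $O(\kappa\log d)$ work.*

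**Lemma 2 (Packing).** *Consider a family of nonempty sets of constant size, whose items have capacities $c_i\in[c_{\min},c_{\max}]$ with $c_{\min}>0$. Suppose each item lies in at most $\Gamma$ sets, and put $\Lambda=\max\{16,\Gamma c_{\max}/c_{\min}\}$. In $O(\log\Lambda/\log\log\Lambda)$ constant-time, linear-work steps, one can deterministically find values $\pi_C\ge0$ such that:*

- *every item $i$ has load $\sum_{C\ni i}\pi_C\le c_i$;*
- *every set contains a full item, meaning one with load at least $c_i/2$.*

**Lemma 3 (Rough matching).** *Fix $d$ and put*
$$t^*=\frac{\log\Delta}{\log\log\Delta}+\log\log\Delta\,\log\log m .$$
*Given $F\subseteq E$, a matching in $F$ of expected size at least $\nu(F)/(8d^2)$ can be found in $O(t^*)$ time. A maximal matching of $F$ can be found in $O(\log m)$ time w.h.p. Both take $O(\kappa)$ expected work.*

The remaining lemmas concern normalized instances. Put $W=S^2$ and $D=2S$.

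### 4.1 Rounding Algorithm

For $z\in\mathbb R_{\ge0}^E$, call $e$ *active* if $z_e>0$. Define
$$Q(X,Y)=\sum_{f\in X}\ \sum_{f'\in Y\cap N(f)}z_fz_{f'},\qquad Q(X)=Q(X,X),\qquad \Phi(z)=2\sum_es_ez_e-Q(E).$$
We also write $Z=z(E)$, $\delta_e=z(N(e))$ and $g_e=s_e-\delta_e$. Expanding $Q$ shows that setting $z$ to zero on $X$ lowers $\Phi$ by exactly
$$2\sum_{f\in X}z_fg_f+Q(X).\tag{1}$$

The vector $z$ is a *$K$-seed* if each active $h$ has an exceptional set $P_h\subseteq N(h)$ such that:

- **(S1)** every active $e$ satisfies $z(\{h:e\in P_h\})\le1/K$;
- **(S2)** for every active $h$, every $P\subseteq N(h)\setminus P_h$ satisfies $\nu(P)\ge Kz(P)$.

The following constants depend only on $\varepsilon$:
$$\theta=\frac{\varepsilon}{4D},\qquad J=\frac{16D^2}{\varepsilon},\qquad k=\frac{8D^22^J}{\varepsilon},\qquad \rho=\frac{\varepsilon}{16D^3},$$
$$\gamma=\frac{\varepsilon\rho}{16},\qquad R=\frac{32D^3}{\gamma\varepsilon},\qquad K=\frac{2^{R+3}k}{\theta}.$$

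An active edge $e$ is *good* if $|g_e|\le\varepsilon$ and $\sum_{f\in N(e)}z_f|g_f|\le\varepsilon$. A *cluster* is a nonempty matching $C$ of at most $k$ good edges that lies in $N(h)$ for some active $h$ and satisfies
$$Q(N(C))\le\sum_{e\in C}\left(\delta_e^2/4+\varepsilon\right).\tag{2}$$
To *prune* is to set $z_e=0$ simultaneously for all $e$ with $\delta_e>2s_e$. Afterwards every active edge has $\delta_e\le D$ and $|g_e|\le D/2$.

**Algorithm 1 (Rounding a seed $z^0$).** Set $A=\emptyset$ and $z=z^0$, and prune. Perform $R$ rounds as follows.

1. If $\sum_ez_e|g_e|>\varepsilon Z/(4D)$, replace each $z_e$ by $z_e(1+g_e/D)$.
2. Otherwise, apply Lemma 2 to the clusters with capacities $z_e$, and sample each cluster $C$ with probability $\rho\pi_C$. Add a member $e$ of a sampled cluster to $A$ if no other sampled cluster has a member in $N(e)$. Set $z$ to zero on $N(C)$ for all sampled $C$.
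3. Prune.

After the last round, sample each active edge $e$ with probability equal to the power of two in $(z_e/(4D),z_e/(2D)]$. Add to $A$ the sampled edges that meet no other sampled edge.

Active edges never meet edges selected in earlier rounds, so $A$ is a matching. Within each sampling step we need only pairwise independence.

**Approximation Guarantee.** Let $\tau(e,f)=z(N(e)\cap N(f))$. An active edge $h\in N(e)$ is a *hub* of $e$ if
$$z(\{f\in N(e):\tau(e,f)>\tau(e,h)\})\le\theta .$$
If $\delta_e\ge\theta$, the hubs of $e$ have mass at least $\theta$. To see this, sort the active members of $N(e)$ by decreasing $\tau(e,\cdot)$ and take the shortest prefix of mass at least $\theta$.

The next lemma is the source of the factor 4. Edges with a common hub share the cost of deleting its neighborhood.

**Lemma 4.** *Let $z$ be pruned, and let $I$ be a matching of $k$ active edges with a common hub $h$. Then some nonempty $C\subseteq I$ satisfies (2).*

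*Proof.* For $e\in I$, put $X_e=N(e)\setminus N(h)$ and $b=\tau(e,h)$. Then $z(X_e)=\delta_e-b$. Since $h$ is a hub of $e$,
$$Q(X_e)\le\sum_{f\in X_e}z_f\tau(e,f)\le b(\delta_e-b)+\theta D\le\delta_e^2/4+\varepsilon/4 .\tag{3}$$

Let $I_f=\{e\in I:f\in X_e\}$ and $n_f=|I_f|$, so that $\sum_fz_fn_f\le kD$. For $p\in\{2^{-1},\dots,2^{-J}\}$, put $q_f=\min\{1,pn_f\}$. If $n_f>0$, then
$$q_f^2/p=n_f\min\{pn_f,\ 1/(pn_f)\}.$$
Summed over $p$, this is at most $4n_f$, by two geometric series. We may therefore fix $p$ with $\sum_fz_fq_f^2\le4pkD/J$.

Put each edge of $I$ into $C$ independently with probability $p$, and let $Y=\bigcup_{e\in C}X_e$. If $f,f'\in Y$, then either $C$ meets $I_f\cap I_{f'}$, or it meets both of the disjoint sets $I_f\setminus I_{f'}$ and $I_{f'}\setminus I_f$. Hence
$$\Pr[f,f'\in Y]\le p|I_f\cap I_{f'}|+q_fq_{f'} .$$
Using $q_fq_{f'}\le(q_f^2+q_{f'}^2)/2$ gives
$$\mathbb E\,Q(Y)\le p\sum_{e\in I}Q(X_e)+D\sum_fz_fq_f^2\le p\sum_{e\in I}Q(X_e)+\varepsilon pk/4 .$$
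Since $N(C)\subseteq Y\cup N(h)$, we have $Q(N(C))\le Q(Y)+2D^2$. Moreover $2D^2\le\varepsilon pk/4$. Together with (3),
$$\mathbb E\,Q(N(C))\le p\sum_{e\in I}\left(\delta_e^2/4+3\varepsilon/4\right)<\mathbb E\sum_{e\in C}\left(\delta_e^2/4+\varepsilon\right).$$
Some outcome satisfies (2) strictly, and that outcome is nonempty. ∎

Put $\lambda=1/4+6\varepsilon\le1$ and $\Psi=\lambda\,\omega(A)+\Phi(z)$.

**Lemma 5.** *If $z^0$ is a $K$-seed, each round increases $\Psi$ in expectation by at least $\gamma Z$, where $Z$ is the mass at the start of the round.*

*Proof.* Assume $Z>0$. By (1) and $Q(X)\le\sum_{f\in X}z_f\delta_f$, pruning a set $X$ lowers $\Phi$ by at most $\sum_{f\in X}z_f(2s_f-\delta_f)\le0$.

*Step 1.* The change in $\Phi$ is
$$\frac2D\sum_ez_eg_e^2-\frac1{D^2}\sum_e\sum_{f\in N(e)}z_ez_fg_eg_f\ \ge\ \frac1D\sum_ez_eg_e^2 .$$
Here we used $g_eg_f\le(g_e^2+g_f^2)/2$ and $\delta_e\le D$. By Cauchy–Schwarz, the right side is at least $\varepsilon^2Z/(16D^3)\ge\gamma Z$.

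*Step 2: the packing is large.* Edges with $|g_e|>\varepsilon$ have mass at most $Z/(4D)$. Also
$$\sum_ez_e\sum_{f\in N(e)}z_f|g_f|\le D\sum_fz_f|g_f|\le\varepsilon Z/4 .$$
So the good edges have mass at least $Z/2$. Let $U$ be the set of good edges that are not full. By Lemma 2, $U$ contains no cluster.

Suppose that $z(U)\ge Z/4$. Throughout the algorithm $z\le2^Rz^0$. Each $e\in U$ has $\delta_e\ge1-\varepsilon\ge\theta$, so its hubs have mass at least $\theta$. By (S1), the hubs $h$ with $e\in P_h$ have mass at most $2^R/K\le\theta/2$.

Double counting now gives an active $h$ that is a common hub of a set $P\subseteq U\setminus P_h$ with $z(P)\ge\theta/8$. By (S2),
$$\nu(P)\ge Kz^0(P)\ge K2^{-R}\theta/8=k .$$
Lemma 4 then finds a cluster in $U$, a contradiction. Hence the full edges have mass at least $Z/4$, and
$$\sum_C\pi_C\,\omega(C)\ge\sum_C\pi_C|C|\ge Z/8.\tag{4}$$

*Step 2: the gain.* For active $f$, the sampling probabilities of the clusters with a member in $N(f)$ sum to at most $\rho\delta_f\le\rho D\le\varepsilon$. So the expected increase of $\omega(A)$ is at least $(1-\varepsilon)\rho\sum_C\pi_C\omega(C)$.

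By (1), the loss in $\Phi$ is at most
$$\sum_{C\text{ sampled}}\big(2\varepsilon|C|+Q(N(C))\big)+\sum_{C\ne C'\text{ sampled}}Q(N(C),N(C')),$$
where the second sum is over ordered pairs. By (2), $\delta_e\le s_e+\varepsilon$ and $s_e\ge1$, each term of the first sum is at most $(1/4+4\varepsilon)\omega(C)$. The second sum has expectation at most $(\rho D)^2Q(E)\le\rho^2D^3Z$.

Finally, $\lambda(1-\varepsilon)\ge1/4+5\varepsilon$. By (4), the expected increase of $\Psi$ is at least $\varepsilon\rho Z/8-\rho^2D^3Z=\gamma Z$. ∎

**Lemma 6.** *On a $K$-seed $z^0$, Algorithm 1 returns a matching of expected weight at least $(1-O(\varepsilon))\,4\,\Phi(z^0)$.*

*Proof.* Let $\Phi_0=\Phi(z^0)$, which we may assume is positive. A subscript $t$ on $A$, $Z$ or $\Psi$ refers to the pruned state after $t$ rounds. We always have $\Phi(z)\le DZ$, and Lemma 5 gives $\mathbb E\Psi_t\ge\Phi_0$.

If $\mathbb EZ_t\le\varepsilon\Phi_0/D$ for some $t<R$, then $\lambda\,\mathbb E\,\omega(A_t)\ge(1-\varepsilon)\Phi_0$. This suffices because $A$ only grows.

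Otherwise Lemma 5 gives $\mathbb E\Psi_R\ge R\gamma\varepsilon\Phi_0/D=32D^2\Phi_0$. In the final sampling, a sampled edge is kept with probability at least $1/2$. This adds expected weight at least $Z_R/(8D)\ge\Phi(z)/(8D^2)$. The output therefore has expected weight at least $\mathbb E\Psi_R/(8D^2)\ge4\Phi_0$. ∎

### 4.2 Parallel Algorithm for Unbounded Rank

We find a seed by multiplicative updates. Edges gain mass while their neighborhoods are light. They lose mass if their neighborhoods are heavy or if they are exceptional too often.

Put $k'=4WK$ and $d_0=2WKk'/\varepsilon$. Let $u$ be the largest power of two not exceeding $\varepsilon^2/(dm)$.

**Algorithm 2 (Seed for unbounded rank).** Start with $y_e=u$ for all $e$. Perform $\Theta=\varepsilon^{-2}\log_2(2W/u)$ iterations as follows.

1. Call $h$ *calm* if $y(N(h))\le2\omega_h$. For each calm $h$, apply Lemma 2 to the matchings of size $k'$ in $N(h)$, with capacities $y_e$. Let $P_h$ be the set of edges of $N(h)$ that are not full.
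2. Let $B=\{e:y(\{h\text{ calm}:e\in P_h\})>1/K\}$, and let $U$ be the set of calm edges outside $B$.
3. Record the vector $z$ with $z_e=y_e/s_e$ on $U$ and $z_e=0$ elsewhere.
4. Put $\ell_e=y(N(e))/\omega_e$ on $U$ and $\ell_e=2$ elsewhere. Replace $y_e$ by $y_e(1+\varepsilon(1-\ell_e))$, rounded up to a multiple of $u$.

Return the recorded vector with the largest $\Phi$.

**Theorem 1.** *For every $\varepsilon>0$ there is $d_0$ such that the following holds. Given a weighted hypergraph of rank $d\ge d_0$, a deterministic Sum-CRCW algorithm finds a matching of weight at least $\frac{4-\varepsilon}{d}\mathrm{OPT}$ in $O(\log d\log^2m)$ time with $\kappa\,m^{O(1)}$ work. All hidden constants depend only on $\varepsilon$.*

We first establish the quality of the seed.

**Lemma 7.** *For $d\ge d_0$, Algorithm 2 returns a $K$-seed with $\Phi(z)\ge(1-O(\varepsilon))\mathrm{OPT}/d$.*

*Proof.* Every recorded vector has $z\le y$, so (S1) follows from the definition of $B$. The packing at a calm $h$ has total value at most $y(N(h))/k'\le2W/k'$. For $P\subseteq N(h)\setminus P_h$, all edges of $P$ are full, so
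$$y(P)/2\le\sum_C\pi_C|C\cap P|\le\nu(P)\cdot2W/k' .$$
This proves (S2).

Next we bound the average of $y(E)$ over the iterations. Lemma 2 gives $\nu(P_h)<k'$. Hence
$$|M^*\cap B|/K\le\sum_{h\text{ calm}}y_h|M^*\cap P_h|\le k'y(E).$$
Outside $B$ we have $\omega_e\ell_e\le y(N(e))$, and every edge meets at most $d$ members of $M^*$. Thus
$$\sum_{e\in M^*}\omega_e\ell_e\le(d+2WKk')\,y(E)\le(1+\varepsilon)d\,y(E).\tag{5}$$

A coordinate $y_e$ grows only while $y_e<\omega_e$, so it stays in $[u,2W]$. Since $\ell_e\in[0,2]$ and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, summing over the iterations gives
$$\ln(2W/u)\ge\varepsilon\sum(1-\ell_e)-\varepsilon^2\Theta .$$
So each $\ell_e$ has average at least $1-2\varepsilon$. By (5), the average of $y(E)$ is at least $(1-3\varepsilon)\mathrm{OPT}/d$.

Finally, $1/(s_es_f)\le(1/\omega_e+1/\omega_f)/2$. The recorded vector therefore satisfies
$$\Phi(z)\ge\sum_{e\in U}y_e(2-\ell_e)=y(E)+\sum_{e\in E}y_e(1-\ell_e).$$
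If $y'$ is the next iterate, the last sum is at least $(y'(E)-y(E)-mu)/\varepsilon$. These terms telescope, and the final mass is at least the initial mass. Their average is thus at least $-mu/\varepsilon\ge-\varepsilon\,\mathrm{OPT}/d$. Hence the average of $\Phi(z)$ is at least $(1-4\varepsilon)\mathrm{OPT}/d$. ∎

*Proof of Theorem 1.* If $d\ge4m$, a heaviest edge suffices. Otherwise combine Lemmas 1, 6 and 7.

Build the line graph with $O(\kappa m)$ work. There are $m^{O(1)}$ edge sets of size at most $\max\{k,k'\}$, and we assign processors to all of them. In every call of Lemma 2 we have $\Lambda=m^{O(1)}$. Algorithm 2 therefore takes $O(\log^2m)$ time. Algorithm 1 has constantly many rounds, so its numbers have $O(\log m)$ bits over a common denominator.

All its sampling probabilities are multiples of $2^{-j}$ for some $j=O(\log m)$. Random affine functions over a field of size $2^{O(\log m)}$ realize them pairwise independently. Try all these functions in parallel. In each round keep the outcome with the largest $\Psi$, and in the final sampling keep the heaviest outcome. Lemmas 5 and 6 then hold without expectations, and the rounding takes $O(\log m)$ time. Lemma 1 contributes the factor $O(\log d)$. ∎

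### 4.3 Work-Optimal Algorithm for Fixed Rank

In this section constants may also depend on $d$. We use constantly many rough matchings to build a fractional matching whose support has constant degree. On such a support, rounding takes constant time per edge.

**Theorem 2.** *Fix $\varepsilon>0$ and $d\ge2$. Let $c=(4-\varepsilon)/d$ if $d\ge d_0(\varepsilon)$, and $c=(2-\varepsilon)/(d+1)$ otherwise. Given a weighted hypergraph of rank at most $d$, a randomized Sum-CRCW algorithm finds a matching of expected weight at least $c\cdot\mathrm{OPT}$, with $O(\kappa)$ expected work, in time*
$$O\!\left(\frac{\log\Delta}{\log\log\Delta}+\log\log\Delta\,\log\log m\right)\subseteq O\!\left(\frac{\log m}{\log\log m}\right).$$
*With $O(\kappa\log m)$ expected work, the weight bound holds w.h.p. in the same time. The matching can be made maximal in $O(\log m)$ further time w.h.p., with $O(\kappa)$ expected work.*

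The proof uses three lemmas. A *row* is an inequality $\sum_ea_{ie}x_e\le1$ with nonnegative coefficients that holds for every matching. A system of rows is *$L$-sparse* if it includes all vertex rows $\sum_{e\ni v}x_e\le1$, and each edge has at most $L$ nonzero coefficients, all at least $1/L$.

**Lemma 8.** *For each constant $L$ there is a constant integer $T$ with the following property. For any $L$-sparse system, constantly many rough matchings give a feasible $x\ge0$ such that $Tx$ is integral and $\mathbb E[\omega\cdot x]\ge(1-O(\varepsilon))\mathrm{OPT}$.*

*Proof.* Put $\beta=\varepsilon/L$ and $T=T_0+\lceil LW/\beta\rceil+1$, with the integer $T_0$ so large that $T_0\ge(1-\varepsilon)T$. Maintain a nonnegative integer vector $y$, initially zero. Define loads, prices and reduced weights by
$$\ell_i=\sum_ea_{ie}y_e,\qquad p_i=\beta(\ell_i-T_0)_+,\qquad r_e=\omega_e-\sum_ia_{ie}p_i .$$
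Let $E^+=\{e:r_e\ge\varepsilon\}$ and $E^-=\{e:y_e\ge1,\ r_e\le-\varepsilon\}$. In each iteration, find a rough matching in each of these sets and take the larger one, $M$. Add it to $y$ if it came from $E^+$, and subtract it otherwise. Return $x=y/T$ for the heaviest iterate.

*Feasibility.* An iteration changes each load by at most 1. A load grows only if $p_i\le LW$. Hence $\ell_i\le T$ throughout, which also gives $r_e\ge-T$.

*Progress.* Consider $G(y)=\omega\cdot y-\frac\beta2\sum_i(\ell_i-T_0)_+^2$, whose gradient is $r$. The squared load changes sum to at most $L|M|$. So $G$ grows by at least $\varepsilon|M|-\beta L|M|/2=\varepsilon|M|/2$.

The vertex rows imply $y(F)\le dT\nu(F)$ for all $F\subseteq E$, so $G\le dWT\cdot\mathrm{OPT}$. By Lemma 3, among a sufficiently large constant number of iterations there is one with
$$\mathbb E[\nu(E^+)+\nu(E^-)]\le\varepsilon\,\mathrm{OPT}/(dWT).\tag{6}$$

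*Value.* Since $M^*$ satisfies all rows and weights are at least 1,
$$\mathrm{OPT}\le\sum_ip_i+\varepsilon\,\mathrm{OPT}+W\nu(E^+).$$
On the other hand,
$$\omega\cdot y=\sum_ip_i\ell_i+\sum_er_ey_e\ge T_0\sum_ip_i-\varepsilon\,\omega\cdot y-dT^2\nu(E^-).$$
Combining the two inequalities with (6) proves the lemma. ∎

The next lemma enforces, approximately, all matching constraints inside every neighborhood.

**Lemma 9.** *Constantly many applications of Lemma 8 give a vector $x\ge0$ that satisfies the vertex rows, has a constant common denominator, and has $\mathbb E[\omega\cdot x]\ge(1-O(\varepsilon))\mathrm{OPT}$. Moreover, for every edge $h$ and every $a\in\mathbb R_{\ge0}^E$,*
$$\sum_{e\in N(h)}a_ex_e\le(1+2\varepsilon)\max\{a(C):C\subseteq N(h)\text{ a matching}\}.\tag{7}$$

*Proof.* Put $q=d/\varepsilon$ and $\varphi=q\,d\,d!\,d^{2d}$. Consider families $\mathcal F$ of pairs $(X,j)$, where $X$ is a nonempty set of at most $d$ vertices and $j\in\{1,\dots,q\}$ is its value. Let $\operatorname{val}(\mathcal F)$ be the largest total value of members with pairwise disjoint sets. Let $\mathcal F(e)$ be the largest value of a member with $X\subseteq e$, or zero if there is none. Every matching satisfies
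$$\sum_e\mathcal F(e)x_e\le\operatorname{val}(\mathcal F).\tag{8}$$
A *pattern* is such a family with at most $\varphi$ members. It is *connected* if the intersection graph of its sets is connected.

*Construction.* Run $\varphi^2/\varepsilon$ phases, producing vectors $x^1,x^2,\dots$, and let $x$ be their average. In phase $t$, a vertex set is *old* if it is contained in an edge of an earlier support. Obtain $x^t$ from Lemma 8, applied to the vertex rows and to (8), divided by $\operatorname{val}(\mathcal F)$, for all nonempty connected patterns of old sets.

By induction, the earlier supports have constant degree. An edge therefore has a nonzero coefficient in only constantly many of these rows, and such coefficients are at least $1/(q\varphi)$. So Lemma 8 applies, and only (7) remains to be shown.

*Every pattern is almost satisfied.* The vector $x^t$ also satisfies (8) for disconnected patterns of old sets, by summing over their components. Fix any pattern $\mathcal F$. Call a phase *new* if some set of $\mathcal F$ is contained in a support edge for the first time. At most $\varphi$ phases are new.

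In any other phase, only the old members of $\mathcal F$ contribute to the left side of (8), so (8) holds. In a new phase, the vertex rows bound the left side by $\varphi\operatorname{val}(\mathcal F)$. Hence $x$ satisfies (8) within a factor $1+\varepsilon$.

*Patterns suffice.* Assume $a$ is nonzero on $N(h)$, and scale it so that its maximum there is $q$. Start with the family of pairs $(e,\lfloor a_e\rfloor)$ for $e\in N(h)$ with $a_e\ge1$. It has no $d+1$ disjoint members.

A sunflower is a collection of sets whose pairwise intersections all equal one core. While $d^2+1$ members of equal value form a sunflower, replace them by their core, with the same value. The core is nonempty, since there are no $d+1$ disjoint members.

Consider a disjoint subfamily of at most $d+1$ members that uses the new core. The other members cover at most $d^2$ vertices, all outside the core. So the core can be exchanged for one of the sunflower's sets. Thus a replacement neither creates $d+1$ disjoint members nor increases val.

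The Erdős–Rado lemma [18] states that more than $i!(p-1)^i$ distinct sets of size $i$ contain a sunflower with $p$ members. The final family $\mathcal F$ is therefore a pattern. It satisfies $\mathcal F(e)\ge\lfloor a_e\rfloor$ on $N(h)$, so the left side of (7) is at most
$$(1+\varepsilon)\operatorname{val}(\mathcal F)+x(N(h)).$$
Here $x(N(h))\le d=\varepsilon q$. Both $q$ and $\operatorname{val}(\mathcal F)$ are at most the maximum in (7). ∎

For small ranks we replace Algorithm 1 by Berman's local search.

**Lemma 10.** *Given $x$ from Lemma 9, constantly many rounds on its support give a matching of expected weight at least $(1-O(\varepsilon))\frac2{d+1}\,\omega\cdot x$.*

*Proof.* Work inside the support $E'$, which has constant degree and size $O(\omega\cdot x)$. Start with $A=\emptyset$. A *swap at $h$* inserts a matching $C\subseteq N(h)$ in place of $A\cap N(C)$. It is *improving* if it increases the integer $\sum_{e\in A}\omega_e^2$.

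Let $Y$ be the set of edges that have an improving swap. In each round, mark each edge of $Y$ with probability $1/2$. A marked edge performs an improving swap if no other marked edge is within distance 4. These swaps do not interact, so the expected gain is $\Omega(|Y|)$. The sum of squares is at most $W^2|E'|$. Hence among constantly many rounds there is one with $\mathbb E|Y|\le\varepsilon\,\omega\cdot x/(dW)$. We analyze that round and output the heaviest iterate.

Discarding $N(Y)$ lowers $\omega\cdot x$ by at most $dW|Y|$. For each remaining edge $e$, the set $A_e=A\cap N(e)$ is nonempty, and its heaviest member $h=h(e)$ is outside $Y$. Put $a_e=\omega_e-\omega(A_e)/2$. Then
$$\omega_e^2-\sum_{f\in A_e\setminus\{h\}}\omega_f^2\ \ge\ 2\omega_e\omega_h-\omega_h^2-\omega_h\big(\omega(A_e)-\omega_h\big)=2\omega_ha_e .$$
No swap at $h$ is improving. So every matching $C$ of remaining edges with $h(e)=h$ has $a(C)\le\omega_h/2$.

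For each $h\in A$, apply (7) to the positive values $a_e$ with $h(e)=h$. Since $\sum_ex_e\omega(A_e)\le d\,\omega(A)$, we get
$$\omega\cdot x-dW|Y|\le\tfrac d2\,\omega(A)+\tfrac{1+2\varepsilon}2\,\omega(A).$$
Taking expectations completes the proof. ∎

*Proof of Theorem 2.* Apply Lemma 1, and compute $x$ by Lemma 9 in each normalized instance. If $d<d_0$, use Lemma 10.

Otherwise put $z_e=s_ex_e/d$. From $s_es_f\le(\omega_e+\omega_f)/2$ and $x(N(e))\le d$ we obtain $\Phi(z)\ge\omega\cdot x/d$. For $P\subseteq N(h)$, inequality (7) gives
$$Kz(P)\le2KS\,\nu(P)/d\le\nu(P).$$
Thus $z$ is a $K$-seed with empty exceptional sets, and Lemma 6 gives the guarantee.

The algorithm makes constantly many calls to Lemma 3. Apart from these calls and the overhead of Lemma 1, it takes constant time and $O(\kappa)$ work (Section 5.2). This gives the cost bounds.

For the high-probability version, run with $\varepsilon/2$. The output never exceeds OPT, so it reaches $c\cdot\mathrm{OPT}$ with probability bounded below by a positive constant. Take the best of $O(\log m)$ parallel runs. For maximality, apply Lemma 3 to the edges disjoint from the output. ∎

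## 5 Implementation Details

### 5.1 Subroutines

The maximum of $m$ numbers can be found in $O(\log\log m)$ time with linear work [19]. On the Sum-CRCW PRAM the same holds for prefix sums, and hence for array compaction. Split the array into $\sqrt m$ blocks, obtain the block totals and their prefix sums by concurrent additions, and recurse inside the blocks. First summing runs of $\log\log m$ entries sequentially makes the work linear.

*Proof of Lemma 1.* Discard the edges lighter than $\varepsilon\max_e\omega_e/m$. This loses at most $\varepsilon\,\mathrm{OPT}$.

A *split with base $b$* gives $e$ the level $\lfloor\log_b\omega_e\rfloor$ and discards the levels in one residue class modulo $1/\varepsilon$. The maximal runs of remaining levels are its classes. Weights within a class differ by a factor less than $b^{1/\varepsilon}$. Weights that are $j$ classes apart differ by a factor more than $b^j$.

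We use two splits. The base $b_1$ is the least power of two above $d/\varepsilon$, and $b_2=4/\varepsilon$. Try all pairs of residues and return the best result. For some pair, $M^*$ loses at most a further $2\varepsilon\,\mathrm{OPT}$.

Call the classes of the first split *groups*, and process them independently in parallel. The second split divides each group into $O(\log d)$ *batches*. Process these from heavy to light, first deleting the edges that meet edges already selected in the group. Scale a batch so that its weights lie in $[\varepsilon^{-2},\varepsilon^{-2}b_2^{1/\varepsilon}]$, round them down to perfect squares, and run the given algorithm. Rounding retains a fraction $(1-\varepsilon)^2$ of each weight, and $S$ depends only on $\varepsilon$.

Within its group, a selected edge $e$ deletes at most $d$ later members of $M^*$, each of weight at most $\omega_e/b_2$. This lowers the guaranteed later output by at most $(c/d)\,d\,\omega_e/b_2\le\varepsilon\omega_e$. The groups together therefore select (expected) weight at least $(1-O(\varepsilon))(c/d)\mathrm{OPT}$.

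Finally, delete every selected edge that meets a selected edge of a heavier group. An edge $e$ causes deleted weight at most $d\,\omega_e\sum_{j\ge1}b_1^{-j}\le\varepsilon\omega_e$. There are $O(\log m)$ groups. If each selected edge of the $j$-th group adds $2^j$ to its vertices, the resulting bit masks identify all deletions in constant time. ∎

*Proof of Lemma 2.* We follow [16]. Let $\alpha\ge2$ be a power of two of order $\sqrt{\log\Lambda}$. Each set starts with $\pi_C=0$ and with a bid equal to the largest power of two not exceeding $c_{\min}/(2\Gamma)$. A set is *live* while it has no full item.

In each step, every live set adds its bid to $\pi_C$. It then multiplies its bid by $\alpha$ if, at each of its items $i$, the bids just added sum to at most $c_i/(2\alpha)$.

By induction, the live bids at $i$ sum to at most $c_i/2$. Loads therefore stay below $c_i$. A bid is raised $O(\log_\alpha\Lambda)$ times, and an item prevents raises in at most $\alpha$ steps before becoming full. After $O(\log_\alpha\Lambda+\alpha)$ steps, no set is live. ∎

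*Proof of Lemma 3.* The following marking round takes constant time. Let $b_e$ be the largest current degree of a vertex of $e$. Mark $e$ with probability $1/(2db_e)$, and let each marked edge add $b_e$ to its vertices. Select a marked edge if the total at each of its vertices is less than $2b_e$. Delete the selected edges and their neighbors.

A selected edge supplies more than half of the total at each of its vertices, so selected edges are disjoint. The other edges contribute at most $b_e/(2d)$ in expectation at a vertex of $e$. By Markov's inequality and a union bound, $e$ is selected with probability at least $1/(4db_e)$. It then deletes at least $b_e$ edges, and each edge is deleted by at most $d$ selected edges. A round therefore deletes an expected fraction at least $1/(4d^2)$ of the edges.

For a maximal matching, $O(\log m)$ rounds suffice w.h.p. and in expectation. Compact the edge array after each of the first $O(\log\log m)$ rounds, leaving at most $m/\log m$ edges in expectation. The total expected work is then linear.

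For a rough matching, run $O(\log\log\Delta)$ rounds with compaction. They give a matching $M_1$ and a remainder $F'$ of expected size at most $m/\log\Delta$. Note that $\nu(F)\le d|M_1|+\nu(F')$.

Apply Lemma 2 to $F'$ with unit vertex capacities, at linear expected work. The full vertices meet all edges of $F'$, so $\nu(F')\le2d\sum_e\pi_e$. Sample each $e\in F'$ with probability $\pi_e/(2d)$, and add to $M_1$ those that meet no other sampled edge. Their expected number is at least $\sum_e\pi_e/(4d)\ge\nu(F')/(8d^2)$. ∎

### 5.2 Data Structures for Fixed Rank

All groups run in lockstep, with one processor per edge and a common edge array for compaction. Each group has its own vertex cells and counters. This uses $O(\kappa\log m)$ addresses, but only the $O(\kappa)$ cells touched by edges are initialized. Sums over a group take one concurrent write.

Each vertex stores its incident edges from the current and earlier supports, together with their values. These lists have constant length. They change along a matching, so the updates never conflict.

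In Lemma 9, an edge finds all patterns in which it has a nonzero coefficient by a constant-depth search through these lists. The same lists give the loads of those patterns. Each reduced weight $r_e$ is therefore computed in constant time.

During rounding, the support has constant degree and the entries of $z$ come from a fixed finite set. Each edge lies in constantly many clusters, each handled by its lowest-numbered member. Lemma 2 then has $\Lambda=O(1)$. So Algorithm 1 and the search in Lemma 10 take constant time and $O(\kappa)$ work.

## 6 Conclusion

For large rank, the parallel guarantee for weighted hypergraph matching rises from $1/d$ to $(4-\varepsilon)/d$, which matches the sequential threshold asymptotically. Polylogarithmic time and polynomial work suffice when the rank is part of the input. For fixed rank, sublogarithmic time and linear expected work suffice.

It remains open whether near-linear work is possible when $d$ grows with $m$, and whether the constants can be reduced enough for an implementation to be useful.
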